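# INVEXITY, CONVEXITY AND WOLFE DUALITY FOR REGULAR MULTIOBJECTIVE VARIATIONAL PROBLEMS OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Variational problems of order $m$ are considered whose integrands are regular: smooth, uniformly convex in the highest derivative, and with bounded second derivatives. A functional of this kind that is invex, pseudoinvex or quasi-invex with respect to a nonzero continuous kernel involving at most $2m-2$ derivatives is shown to be convex. With $2m-1$ derivatives, invexity on all compact subintervals of an open interval, for all boundary data, is equivalent to the absence of conjugate points. It is also equivalent to a global Polyak–Łojasiewicz inequality, and to the functional becoming a constant plus a squared Hilbert norm after a bi-Lipschitz change of the arc. The constants do not depend on the number of unknowns. As an application, weighted Wolfe weak duality for all boundary data and right-hand sides is characterized for multiobjective problems with pointwise constraints. Under the same condition, strong and converse duality hold without a constraint qualification or a closed range hypothesis.

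*AMS Mathematics Subject Classification:* Primary 49N15, Secondary 49K15, 90C26, 90C29.

*Key words and phrases:* Multiobjective variational problem; higher order derivatives; invexity; conjugate points; Wolfe duality; Polyak–Łojasiewicz inequality.

## 1. Introduction

Mond and Hanson [16] established Wolfe type duality for convex variational problems. After Hanson [10] introduced the functions now called invex, Mond, Chandra and Husain [15] and Mond and Smart [17] carried that notion over to integrands and functionals. Bector and Husain [2] treated several objectives, and Husain and Jabeen [12] admitted second derivatives. Husain, Ahmed and Mattoo [11] combined these extensions, using a kernel $\eta$ that depends on two arcs and their first two derivatives. The purpose of invexity in this literature is to obtain duality for nonconvex problems. It is therefore basic to know which functionals are invex, and what invexity implies about them.

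In nonlinear programming, Craven and Glover [6] and Ben-Israel and Mond [3] showed that a differentiable function is invex exactly when its stationary points are global minima. Martin [14] gave the constrained counterparts, and Arana-Jiménez et al. [1] studied variational analogues. The static argument, however, chooses $\eta$ separately for each pair of points. Applied to arcs, it gives a kernel that depends on the whole arcs. The definition in [11] asks for a *local* kernel, whose value at time $t$ depends only on finitely many derivatives at $t$. Zălinescu [20] discusses the care that such definitions require.

In this paper we determine the scope of local invexity for regular integrands of any order $m$. There is a sharp threshold.

* **Kernels of order at most $2m-2$ give only convexity** (Theorem 1). Such a kernel must be a constant multiple of $x-u$, and if it is nonzero the functional is convex. This remains true when an arbitrary smooth potential is added to the integrand. In [11] both $m$ and the order of the kernel equal $2$. For regular objectives, the hypothesis of the weak duality theorem there is therefore convexity.
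* **Kernels of order $2m-1$ give everything that is possible** (Theorem 2). On an open time interval, if every extremal minimizes for its own boundary data, then such a kernel exists on each compact subinterval. Example 1 shows that this class contains nonconvex functionals for every $m$.
* **This invexity is automatically quantitative** (Theorem 2 and Corollary 1). The functional is then bi-Lipschitz equivalent to a constant plus a squared norm. The gradient method converges linearly from every initial arc, at a rate independent of the dimension. Static invexity has no such consequence.

Section 4 applies these results to multiobjective duality.

Several ingredients are classical. We use Weierstrass's fields and excess function [8]. Lemma 2 is a higher order, index form version of the Riccati bounds of Green [9] (see also [5]), and Lemma 3 is a Lipschitz version of the Morse lemma. The last step of Theorem 1 is in the spirit of the theorem of Debreu and Koopmans [7] on additively decomposed quasiconvex functions. It is known that the Polyak–Łojasiewicz inequality implies invexity and linear convergence [13, 18]. Boumal, Criscitiello and Rebjock [4] recently obtained a least squares form for smooth functions in finite dimension that satisfy this inequality. In those works the inequality is a hypothesis. Here it is deduced from invexity.

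## 2. Invexity and generalized invexity

Let $\Omega\subset R$ be an open interval and $I=[a,b]\subset\Omega$. For an arc $x:I\to R^n$ put
$$X=(X_1,\dots,X_m)=(x,\dot x,\dots,x^{(m-1)}),\qquad j^kx=(x,\dot x,\dots,x^{(k)}).$$
The symbols $U,\Xi,Z$ are related in the same way to arcs $u,\xi,\zeta$. On $H^m(I)$ we use the norm $\|x\|^2=\sum_{j\le m}\int_I|x^{(j)}|^2dt$. Let $\mathcal A$ be the affine space of $H^m$ arcs with prescribed boundary data $X(a),X(b)$. Its direction space is $H_0^m(I)$. We write
$$J(x)=\int_I L(t,X,x^{(m)})\,dt .$$

**Definition 1 (Regular integrand).** A $C^\infty$ function $L(t,X,q)$ on $\Omega\times R^{nm}\times R^n$ is *regular* if, for $t$ in each compact interval, there is $M\ge1$ such that its Hessian in $(X,q)$ has norm at most $M$ and $L_{qq}\ge M^{-1}\mathrm{Id}$.

For regular $L$, the derivative $J'$ is $M$-Lipschitz on $H^m(I)$. Let $L_j=\partial L/\partial x^{(j)}$ and $D=d/dt$. Along a smooth arc $u$, the momenta and the Euler expression are
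$$P_m=L_m,\qquad P_j=L_j-DP_{j+1}\quad(1\le j<m),\qquad E(u)=L_0-DP_1 .$$
Integration by parts gives
$$J'(u)\xi=\int_I E(u)\cdot\xi\,dt+\big[P\cdot\Xi\big]_a^b. \tag{1}$$
Let $q(t,U,P_m)$ be the solution of $L_q(t,U,q)=P_m$. Then
$$\begin{aligned}\dot U_j&=U_{j+1}\quad(j<m),&\dot U_m&=q(t,U,P_m),\\ \dot P_j&=L_{j-1}-P_{j-1}\quad(j>1),&\dot P_1&=L_0-E(u).\end{aligned}\tag{2}$$
Conversely, solving (2) with a given smooth function in place of $E(u)$ produces an arc with that Euler expression.

An *extremal* is a smooth solution of $E(u)=0$. With $E=0$, the right side of (2) is Lipschitz in $(U,P)$, with a constant depending only on $m$ and $M$. So extremals extend to all of $\Omega$.

For $1\le i<m$, the momentum $P_{m-i}$ equals $(-1)^iL_{qq}u^{(m+i)}$ plus terms of lower order. Hence, at each $t$, there are smooth bijections
$$j^{2m-1}u\leftrightarrow(U,P),\qquad j^{2m-2}u\leftrightarrow(U,P_2,\dots,P_m). \tag{3}$$

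**Definition 2 (Kernel).** A *kernel of order $k$* is a continuous $R^n$-valued function $\eta(t,j^kx,j^ku)$ that vanishes when $j^kx=j^ku$. For smooth $x,u\in\mathcal A$ we put
$$\Gamma(x,u)=\int_I\eta\cdot E(u)\,dt .$$

**Definition 3 (Invexity and generalized invexity).** With respect to $\eta$, the functional $J$ is called

* *invex* on $\mathcal A$ if $J(x)-J(u)\ge\Gamma(x,u)$;
* *pseudoinvex* on $\mathcal A$ if $\Gamma(x,u)\ge0$ implies $J(x)\ge J(u)$;
* *quasi-invex* on $\mathcal A$ if $J(x)\le J(u)$ implies $\Gamma(x,u)\le0$.

In each case the condition is required for all smooth $x,u\in\mathcal A$.

In [11], $\Gamma$ is written as $\int_I\sum_jD^j\eta\cdot L_j\,dt$ and then integrated by parts. By (1), the two expressions agree when $\eta,\dots,D^{m-1}\eta$ vanish at $a$ and $b$. The proof of Theorem 1 uses only pairs of arcs that coincide near $a$ and $b$, so it applies to either form.

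For the rest of this section, let $L=L^0+V(t,x)$, where $L^0$ is regular and $V$ is any smooth function. Formulas (1)–(3) remain valid. Put
$$\mathcal R(u,\xi)=J(u+\xi)-J(u)-J'(u)\xi .$$
This quantity depends on $u$ only on the support of $\xi$, and it is additive over disjoint supports.

**Lemma 1.** *Let $\tau\in(a,b)$, let $\bar x,\bar u$ be jets of order $2m-2$, and let $\kappa\in R^n$ and $\gamma>0$. For all large $K$ there are an interval $\Delta$ centred at $\tau$, whose length tends to $0$ as $K\to\infty$, and smooth functions $u,\xi$ on $\Delta$, with $\xi$ supported in the interior of $\Delta$, such that:*

(a) *$|\mathcal R(u,\beta\xi)|\le\gamma K\beta^2$ for $|\beta|\le1$;*

(b) *$E(u)=K\kappa\varphi(t)$ on $\Delta$, where $\varphi\ge0$ and $\int\varphi\,dt=1$;*

(c) *on the support of $\varphi$, the point $(t,j^{2m-2}(u+\xi),j^{2m-2}u)$ is within $\gamma$ of $(\tau,\bar x,\bar u)$.*

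*Proof.* Fix a smooth cutoff $\theta$, supported in $(-1,1)$ and equal to $1$ near $0$. Let $\pi$ be the Taylor polynomial with jet $\bar x-\bar u$ at $\tau$. For $0<\ell\le1$ put
$$\Delta=[\tau-\ell,\tau+\ell],\qquad \xi(t)=\theta((t-\tau)/\ell)\,\pi(t).$$
Then $|\xi|\le C_0$ and $\|\xi\|^2\le C_0\ell^{1-2m}$, with $C_0$ independent of $\ell$. Let $M$ be the constant of $L^0$, put $\rho=(MC_0+1)/\gamma$, and define $\ell$ by $K=\rho\ell^{1-2m}$.

Let $\varphi\geq 0$ be smooth, supported in $\Delta$, with integral $1$. Solve (2) with $E=K\kappa\varphi$. At $\tau$ take $P_1=0$, and take $U,P_2,\dots,P_m$ to be the values given by $\bar u$ through (3).

Pass to the variables
$$s=(t-\tau)/\ell,\qquad \tilde U_j=\ell^{j-1}U_j,\qquad \tilde P_j=\ell^{2m-j}P_j .$$
We have $|q|\le C(1+|U|+|P_m|)$ and $|L^0_j|\le C(1+|U|+|q|)$. Hence the rescaled right side of (2) is bounded by $C(1+|\tilde U|+|\tilde P|)$, uniformly in $\ell\le1$, apart from two terms. These are $\ell^{2m}V_x(t,u)$ and a force whose norm has integral $\rho|\kappa|$ in $s$. The rescaled initial values are bounded.

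As long as $\ell^{2m}|V_x(t,u)|\le1$, Gronwall's inequality bounds $(\tilde U,\tilde P)$ by a constant $B$ independent of $\ell$ and $\varphi$. For small $\ell$, this proviso holds whenever $|u|\le B+1$. So the solution exists on $\Delta$ and $|u|\le B$.

Bounding $V_{xx}$ on $|x|\le B+C_0$, we obtain, for small $\ell$,
$$|\mathcal R(u,\beta\xi)|\le\beta^2\big(MC_0\ell^{1-2m}+C_1\ell\big)\le\gamma K\beta^2 .$$

Finally, fix $K$ and shrink the support of $\varphi$ to $\tau$. The functions $U,P_2,\dots,P_m$ remain uniformly Lipschitz, because $\varphi$ enters only the equation for $P_1$. Now (3) gives (c). $\square$

**Theorem 1 (Kernels of low order).** *Let $L=L^0+V(t,x)$, with $L^0$ regular and $V$ smooth, and fix the boundary data. Suppose that $J$ is invex, pseudoinvex or quasi-invex on $\mathcal A$ with respect to a kernel $\eta$ of order at most $2m-2$. Then*
$$\eta=\alpha\,(x-u)\quad\text{for a constant }\alpha\ge0 .$$
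*In the invex case $\alpha=1$, and in the pseudoinvex case $\alpha>0$. If $\alpha>0$, then $J$ is convex on $\mathcal A$.*

*Proof.* Each of the three hypotheses implies
$$J(x)<J(u)\ \Longrightarrow\ \Gamma(x,u)\le0. \tag{4}$$

Take distinct times $\tau_1,\tau_2\in(a,b)$ and jets $\bar x_i,\bar u_i$ at $\tau_i$. Let $\bar\xi_i\in R^n$ be the component of order zero of $\bar x_i-\bar u_i$, and let $\bar\eta_i=\eta(\tau_i,\bar x_i,\bar u_i)$. Suppose that $\kappa_1\cdot\bar\xi_1+\kappa_2\cdot\bar\xi_2<0$.

Apply Lemma 1 at both times, with the same $\gamma$ and the same large $K$. Extend the two pieces to a smooth $u\in\mathcal A$, and put $x=u+\xi_1+\xi_2$. Outside the two intervals $\eta$ vanishes. Hence, as $\gamma\to0$,
$$\frac{J(x)-J(u)}K\to\sum_i\kappa_i\cdot\bar\xi_i,\qquad \frac{\Gamma(x,u)}K\to\sum_i\kappa_i\cdot\bar\eta_i .$$
By (4), $\sum_i\kappa_i\cdot\bar\eta_i\le0$.

This holds for every $(\kappa_1,\kappa_2)$ in an open half-space. Therefore, whenever $(\bar\xi_1,\bar\xi_2)\neq0$, the vector $(\bar\eta_1,\bar\eta_2)$ is a nonnegative multiple of $(\bar\xi_1,\bar\xi_2)$. The multiple is thus common to all data at distinct times, and a third time handles data at equal times. So $\eta=\alpha(x-u)$ and $\Gamma(x,u)=\alpha J'(u)(x-u)$.

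By Lemma 1, $J'$ is not identically zero. In the invex case, take $x=u+s\xi$ and let $s\to0$ from both sides; this gives $\alpha=1$. In the pseudoinvex case, $\alpha=0$ would make $J$ constant.

Now let $\alpha>0$, and suppose that $J$ is not convex. By density there are a smooth $u\in\mathcal A$ and $\xi\in C_c^\infty(a,b)$ with $\mathcal R(u,\xi)=-\epsilon<0$. Choose $\tau\in(a,b)$ to the left of the support of $\xi$. Apply Lemma 1 there with $\gamma=1/4$, and with $\kappa$ a unit vector equal to the component of order zero of $\bar x-\bar u$. Call the resulting variation $\zeta$.

Modify $u$, away from the support of $\xi$, so that it agrees with the arc of Lemma 1 on $\Delta$. Then $J'(u)\zeta\ge K/2$, while $J'(u)\xi$ and $\mathcal R(u,\xi)$ are unchanged. So there is $\beta=O(1/K)$ with $J'(u)(\xi+\beta\zeta)=\epsilon/2$. By (a), $\mathcal R(u,\beta\zeta)=O(1/K)$. For $x=u+\xi+\beta\zeta$ and large $K$,
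$$J(x)-J(u)=-\epsilon/2+O(1/K)<0,\qquad\Gamma(x,u)=\alpha\epsilon/2>0 .$$
This contradicts (4). $\square$

**Remark.** Theorem 3 of [11] assumes that $\int_I\lambda^Tf\,dt$ and $\int_Iy^Tg\,dt$ are invex with respect to one kernel of order $2$, with $m=2$. If $\lambda^Tf$ is as in Theorem 1, that kernel is $x-u$ and both functionals are convex.

## 3. Variational problem and optimality conditions

From now on $L$ is regular. We consider the problem
$$(P_0)\qquad\text{Minimize } J(x)\quad\text{subject to } x\in\mathcal A,$$
for all compact intervals $I\subset\Omega$ and all boundary data.

Let $Q(\xi,\zeta)$ be the second variation along an extremal. A *Jacobi field* is a solution $(\Xi,\Pi)$ of the linearization of (2), with $E=0$, along that extremal. Differentiating (1) shows that, on any subinterval $[t,t']$, a Jacobi field satisfies
$$Q(\xi,\zeta)=\big[\Pi\cdot Z\big]_t^{t'}\qquad\text{for all }\zeta\in H^m. \tag{5}$$

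**Definition 4 (Conjugate points).** Two times $t<t'$ are *conjugate* along an extremal if some nonzero Jacobi field has $\Xi(t)=\Xi(t')=0$.

**Lemma 2.** *Let $[a-\delta,b]\subset\Omega$ with $\delta>0$, and suppose that $Q\ge0$ on $H_0^m(a-\delta,b)$ along every extremal. Let $a\le t<b$ and $\sigma=\min(1,\delta,b-t)$. There is $C=C(m,M)$ such that:*

(a) *every Jacobi field with $\Xi(b)=0$ satisfies $|\Pi(t)|\le C\sigma^{1-2m}|\Xi(t)|$;*

(b) *for all $X,Y\in R^{nm}$ there is exactly one extremal with $U(t)=X$ and $U(b)=Y$. It depends smoothly on $(t,X,Y)$, and its momentum $P(t,X,Y)$ at time $t$ is $C\sigma^{1-2m}$-Lipschitz in $X$.*

*Proof.* For $Z\in R^{nm}$ put
$$\chi_Z(s)=\theta\Big(\frac{s-t}\sigma\Big)\sum_{j=1}^mZ_j\frac{(s-t)^{j-1}}{(j-1)!}.$$
Then $M\|\chi_Z\|^2\le B|Z|^2$, where $B=C(m)M\sigma^{1-2m}$.

Abbreviate $\Xi=\Xi(t)$ and $\Pi=\Pi(t)$. Extend $\xi$ from $[t,b]$ to the left by $\chi_\Xi$, and let $\zeta=\chi_\Pi$. Both functions belong to $H_0^m(a-\delta,b)$. Using (5) on $[t,b]$ and the bound $M$ on $[t-\sigma,t]$, we get
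$$Q(\xi,\xi)\le|\Pi||\Xi|+B|\Xi|^2,\qquad Q(\zeta,\zeta)\le B|\Pi|^2,\qquad -Q(\xi,\zeta)\ge|\Pi|^2-B|\Xi||\Pi| .$$
If $|\Pi|>B|\Xi|$, the Cauchy–Schwarz inequality for $Q$ gives
$$(|\Pi|-B|\Xi|)^2\le B|\Pi||\Xi|+B^2|\Xi|^2 .$$
Thus $|\Pi|\le3B|\Xi|$ in all cases, which is (a).

For (b), fix $U(b)=Y$ and consider the map $P(b)\mapsto U(t)$ defined by (2). By Gronwall's inequality and (a),
$$|\Pi(b)|\le e^{C(b-t)}(1+3B)|\Xi(t)| .$$
So the derivative of this map has a uniformly bounded inverse. By Hadamard's global inverse function theorem, it is a diffeomorphism of $R^{nm}$. Smoothness follows from the implicit function theorem, and the Lipschitz bound from (a). $\square$

In the situation of Lemma 2, let $S(t,X,Y)$ be the integral of $L$ over $[t,b]$ along the extremal in (b). By (1), $S_X=-P(t,X,Y)$. Define the excess
$$\mathcal E(t,X,q;Y)=L(t,X,q)+S_t+S_X\cdot(X_2,\dots,X_m,q). \tag{6}$$
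Along the extremal, $dS/dt=-L$. So $\mathcal E$ vanishes when $q$ is the $m$-th derivative of that extremal at $t$. Its $q$-gradient is $L_q-P_m(t,X,Y)$, which vanishes at the same point. Since $L$ is convex in $q$, we have $\mathcal E\ge0$.

**Lemma 3.** *Let $F(X,w)$ be defined for $X\in R^{d}$ and $w$ in a Hilbert space $\mathcal H$. Suppose that $F(X,\cdot)$ is $C^1$ and $N^{-1}$-strongly convex, and that $\nabla_wF$ is $N$-Lipschitz in $(X,w)$. Let $w^*(X)$ be the minimizer of $F(X,\cdot)$, and put*
$$\Psi(X,w)=\sqrt{F(X,w)-F(X,w^*)}\ \frac{w-w^*}{|w-w^*|},\qquad\Psi(X,w^*)=0 .$$
*Then $\Psi(X,\cdot)$ is a bijection of $\mathcal H$. Both $\Psi$ and its inverse in $w$ are jointly Lipschitz, with constants depending only on $N$.*

*Proof.* Strong convexity shows that $w^*$ is $N^2$-Lipschitz. Put
$$G(X,v)=F(X,w^*+v)-F(X,w^*)=\int_0^1\nabla_wF(X,w^*+sv)\cdot v\,ds .$$
Then
$$\frac{|v|^2}{2N}\le G\le\frac{N|v|^2}2,\qquad|\nabla_vG|\le N|v|,\qquad\nabla_vG\cdot v\ge\frac{|v|^2}N ,$$
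and $|G(X,v)-G(X',v)|\le C|v||X-X'|$. Consequently $\omega=\sqrt G$ is Lipschitz in $(X,v)$ and comparable to $|v|$, and it increases along each ray at a rate at least $1/C$. The map $se\mapsto\omega(X,se)e$, where $|e|=1$, is therefore bijective.

For unit vectors $e,e'$ and $s,s'\ge0$,
$$|se-s'e'|^2=(s-s')^2+ss'|e-e'|^2 . \tag{7}$$
Write $\omega=\omega(X,se)$ and $\omega'=\omega(X',s'e')$. Applying (7) to both $(s,s')$ and $(\omega,\omega')$ shows that $\Psi$ is Lipschitz. For the inverse, assume $s'\le s$. Then
$$s-s'\le C\big(\omega(X,se)-\omega(X,s'e)\big)\le C\big(|\omega-\omega'|+|X-X'|+s'|e-e'|\big).$$
Since $s'\le\sqrt{ss'}\le C\sqrt{\omega\omega'}$, another use of (7) completes the proof. $\square$

**Theorem 2 (Characterization of invexity).** *For a regular integrand $L$ on $\Omega$, the following are equivalent.*

(i) *Every extremal solves $(P_0)$, for its own boundary data, on every compact $I\subset\Omega$.*

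(ii) *No extremal has a pair of conjugate points in $\Omega$.*

(iii) *For every compact $I\subset\Omega$ there is a smooth kernel of order $2m-1$ with respect to which $J$ is invex for all boundary data.*

(iv) *For every $I$ and all boundary data, there is a bi-Lipschitz map $\Phi$ of $\mathcal A$ onto a Hilbert space such that*
$$J(x)=\min_{\mathcal A}J+\|\Phi(x)\|^2,\qquad x\in\mathcal A .$$

(v) *For every $I$ and all boundary data, there is $\mu>0$ such that*
$$\|J'(x)\|^2\ge2\mu\big(J(x)-\inf_{\mathcal A}J\big),\qquad x\in\mathcal A,$$
*where the norm is dual to that of $H_0^m(I)$.*

*If these conditions hold and $[a-\delta,b]\subset\Omega$ with $\delta>0$, then $\mu$ and the Lipschitz constants of $\Phi^{\pm1}$ can be chosen to depend only on $m$, $\delta$, $b-a$ and the constant $M$ on $[a-\delta,b]$. In particular, they are independent of $n$ and of the boundary data.*

*Proof.* Let (N) be the statement that $Q\ge0$ on $H_0^m(I)$ for every extremal and every compact $I\subset\Omega$.

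Clearly (i) implies (N). So does (ii), by Jacobi's argument. The least eigenvalue of $Q$ on $H_0^m(t,b)$, relative to the $L^2$ norm, is continuous in $t$ and positive for $t$ near $b$. It can vanish only when $t$ and $b$ are conjugate.

Lemma 2(a) shows that (N) implies (ii). Each of (iii) and (v) implies (i), since $E(u)=0$ on an extremal and smooth arcs are dense in $\mathcal A$. It remains to prove the following three implications.

*(N) implies (iii).* Choose $b'>b$ in $\Omega$, and form $S$ and $\mathcal E$ with $b'$ as the terminal time. Let $Y(t,U,P)$ be the value at $b'$ of the $U$-component of the solution of (2), with $E=0$, that passes through $(U,P)$ at time $t$. Define
$$\eta=-\Big(\frac{\partial Y}{\partial P_1}\Big)^{T}\big(S_Y(t,X,Y)-S_Y(t,U,Y)\big),\qquad Y=Y(t,U,P). \tag{8}$$
By (3), this is a smooth kernel of order $2m-1$. It vanishes whenever $X=U$.

Let $x,u\in\mathcal A$ be smooth, and put
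$$Y(t)=Y(t,U(t),P(t)),\qquad W(t)=S(t,X(t),Y(t))-S(t,U(t),Y(t)).$$
The function $Y$ is constant along extremals, so (2) gives
$$\dot Y=-\frac{\partial Y}{\partial P_1}E(u).$$
By uniqueness in Lemma 2, the extremal from $(t,U(t))$ to $(b',Y(t))$ has momentum $P(t)$ at time $t$. Hence $\mathcal E(t,U,u^{(m)};Y)=0$. Differentiating $W$ and using (6), we obtain the pointwise identity
$$L(t,X,x^{(m)})-L(t,U,u^{(m)})-\eta\cdot E(u)=\mathcal E(t,X,x^{(m)};Y)-\dot W .$$
Since $\mathcal E\ge0$ and $W(a)=W(b)=0$, integration proves invexity.

*(N) implies (iv).* Now take $b$ as the terminal time, and fix $Y=X(b)$. On an interval of length $\varepsilon\le1$, every $w\in H_0^m$ satisfies $\|w^{(j)}\|_{L^2}\le\varepsilon^{m-j}\|w^{(m)}\|_{L^2}$. So there is $\varepsilon_0(m,M)\le 1/2$ such that, on intervals of length at most $\varepsilon_0$, the functional is strongly convex along $H_0^m$, with a constant depending only on $m$ and $M$. Put
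$$\varepsilon=\min\big(\varepsilon_0,(b-a)/2\big),\qquad c=b-\varepsilon .$$

For $t\in[a,c]$, apply Lemma 3 to
$$F_t(X,q)=L(t,X,q)-P_m(t,X,Y)\cdot q .$$
By Lemma 2(b), the hypotheses hold with $N$ depending only on $m,M,\delta,\varepsilon$. The resulting maps $\Psi_t$ and their inverses are continuous in $t$. Since $\mathcal E-F_t$ is independent of $q$ and $\min_q\mathcal E=0$, we have $|\Psi_t(X,q)|^2=\mathcal E(t,X,q;Y)$.

Next, let $h_X$ be the Hermite polynomial of degree at most $2m-1$ with data $X$ at $c$ and $Y$ at $b$. Apply Lemma 3 to
$$F(X,w)=\int_c^bL\big(t,j^m(h_X+w)\big)\,dt,\qquad w\in H_0^m(c,b).$$
The extremal from $(c,X)$ to $(b,Y)$ is a critical point of this strongly convex function, and hence its minimizer. The resulting map therefore satisfies $\|\Psi(X,w)\|^2=F(X,w)-S(c,X,Y)$.

Define
$$\Phi(x)=\Big(\big(\Psi_t(X(t),x^{(m)}(t))\big)_{a\le t\le c},\ \Psi\big(X(c),x-h_{X(c)}\big)\Big)\in L^2(a,c)\oplus H_0^m(c,b).$$
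Integrating (6) over $[a,c]$ gives
$$\|\Phi(x)\|^2=J(x)-S(a,X(a),Y).$$

The map $\Phi$ is Lipschitz by Lemma 3. To solve $\Phi(x)=(v,v_0)$, first solve the Lipschitz initial value problem
$$x^{(m)}=\Psi_t(X,\cdot)^{-1}v(t),\qquad a\le t\le c,$$
with the prescribed $X(a)$. Then put $x=h_{X(c)}+\Psi(X(c),\cdot)^{-1}v_0$ on $[c,b]$. This gives exactly one preimage. By Gronwall's inequality it depends on $(v,v_0)$ in a Lipschitz manner, with a constant of the stated kind. In particular $\Phi$ takes the value $0$, so $S(a,X(a),Y)=\min_{\mathcal A}J$.

*(iv) implies (v).* Let $C$ be the Lipschitz constant of $\Phi^{-1}$, and put $x_s=\Phi^{-1}((1-s)\Phi(x))$. Then
$$\|x_s-x\|\le Cs\|\Phi(x)\|,\qquad J(x)-J(x_s)=(2s-s^2)\|\Phi(x)\|^2 .$$
Letting $s\downarrow0$ gives $2\|\Phi(x)\|\le C\|J'(x)\|$. This is (v) with $\mu=2/C^2$. $\square$

**Remark.** For $m=2$, the kernel (8) also satisfies the definition in the integrated form of [11]. Differentiating $S_X(t,U,Y(t,U,P))=-P$ with respect to $P_1$ shows that $\partial\eta/\partial X=(\mathrm{Id},0)$ where $X=U$. So at the end points $\eta=0$ and $D\eta=\dot x-\dot u=0$.

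**Corollary 1 (Gradient method).** *Under the conditions of Theorem 2, let $x_0\in\mathcal A$ be arbitrary and let $x_{k+1}=x_k-M^{-1}\nabla J(x_k)$, with the gradient taken in $H_0^m(I)$. If $x^*$ is the minimizer, then*
$$\frac\mu2\|x_k-x^*\|^2\le J(x_k)-J(x^*)\le\Big(1-\frac\mu M\Big)^k\big(J(x_0)-J(x^*)\big),$$
*where $\mu=2/C^2$ is the constant obtained above.*

*Proof.* The first inequality follows from (iv). Since $J'$ is $M$-Lipschitz, each step lowers $J$ by at least $\|J'(x_k)\|^2/(2M)$. Now apply (v), as in [18]. $\square$

## 4. Wolfe type duality

Let $f^1,\dots,f^p$ be regular integrands on $\Omega$, with functionals $J^1,\dots,J^p$. Let the components of $g(t,X,q)$ be smooth and convex in $q$, with Hessians in $(X,q)$ that are bounded for $t$ in compact intervals. For a smooth right-hand side $r(t)$, consider the following pair. We write $g(x)$ for $g(t,j^mx)$.

**(VP)** Minimize $\big(J^1(x),\dots,J^p(x)\big)$

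subject to $x\in\mathcal A$ and $g(x)\le r$ almost everywhere on $I$.

**(WD)** Maximize $\Big(J^i(u)+\int_Iy^T(g(u)-r)\,dt\Big)_{i=1,\dots,p}$

subject to: $u\in\mathcal A$ is an extremal of $L^{\lambda,y}=\lambda^Tf+y(t)^Tg$; $\lambda>0$ and $\sum_i\lambda_i=1$; and $y\ge0$ is smooth on $\Omega$.

A feasible point is *efficient* if no feasible point improves one objective without worsening another. Each $L^{\lambda,y}$ is regular. We shall use the condition

**(C)** For every such $(\lambda,y)$, the extremals of $L^{\lambda,y}$ have no conjugate points in $\Omega$.

By Theorem 2, (C) holds exactly when each $\int_IL^{\lambda,y}dt$ is invex, for all $I$ and all boundary data, with a kernel of order $2m-1$. The kernel may depend on $(\lambda,y)$ and $I$.

**Theorem 3 (Weak Duality).** *Condition* (C) *holds if and only if, for every $I$, all boundary data and every $r$, all feasible $x$ for* (VP) *and $(u,\lambda,y)$ for* (WD) *satisfy*
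$$\sum_i\lambda_iJ^i(x)\ge\sum_i\lambda_iJ^i(u)+\int_Iy^T(g(u)-r)\,dt. \tag{9}$$
*In that case no primal objective vector dominates a dual one.*

*Proof.* Under (C), Theorem 2 shows that $u$ minimizes $\int_IL^{\lambda,y}dt$ on $\mathcal A$. Since $y^T(g(x)-r)\le0$, inequality (9) follows. The last assertion follows from $\lambda>0$.

Conversely, let $u$ be an extremal of $L^{\lambda,y}$, and let $x$ be a smooth arc with the same boundary data. Take $r=g(x)$. Then (9) says that the integral of $L^{\lambda,y}$ along $x$ is at least its integral along $u$. By density, (i) of Theorem 2 holds, and so does (ii). $\square$

Under (C), Lemma 2 shows that each $(\lambda,y)$ has exactly one extremal $u_{\lambda,y}\in\mathcal A$. By the implicit function theorem, it depends smoothly on any finite number of parameters in $(\lambda,y)$. Let $d(\lambda,y)$ be the right side of (9) at this extremal.

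**Theorem 4 (Strong Duality).** *Assume* (C)*, and let* (VP) *be feasible. For each $\lambda>0$ with $\sum_i\lambda_i=1$, the minimum of $\sum_i\lambda_iJ^i$ over the feasible set is attained, at an efficient solution, and equals $\sup_yd(\lambda,y)$.*

*Proof.* By (9), $d^*=\sup_yd(\lambda,y)$ is finite and is at most the primal infimum. Choose smooth $\psi_1,\psi_2,\ldots\ge0$ on $\Omega$ whose restrictions are dense among the nonnegative continuous vector functions on $I$. For each $N$, maximize
$$d\Big(\lambda,\sum_{i\le N}s_i\psi_i\Big)-\frac{|s|^2}{2N}\qquad\text{over } s\in R^N_+ .$$
Let $u_N$ be the extremal at a maximizer $s$. Comparison with $s=0$ gives $|s|^2\le2N(d^*-d(\lambda,0))$.

Since $u_N$ is stationary, the derivative of $d$ with respect to $s_i$ is $G_i=\int_I\psi_i^T(g(u_N)-r)\,dt$. Hence
$$G_i\le\frac{s_i}N=O(N^{-1/2}),\qquad\sum_is_iG_i=\frac{|s|^2}N\ge0 .$$
The second relation gives $\sum_i\lambda_iJ^i(u_N)\le d^*$.

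By Theorem 2(iv) with $y=0$, the arcs $u_N$ are bounded in $H^m$. Let $\bar x$ be a weak limit point. The functionals involved are weakly lower semicontinuous, because their integrands are convex in $q$ and have bounded Hessians. Thus $\int_I\psi_i^T(g(\bar x)-r)\,dt\le0$ for all $i$, so $\bar x$ is feasible. Also $\sum_i\lambda_iJ^i(\bar x)\le d^*$. Efficiency follows from $\lambda>0$. $\square$

**Theorem 5 (Converse Duality).** *Assume* (C)*. If $(u,\lambda,y)$ is efficient for* (WD)*, then $u$ is efficient for* (VP)*, and the two objective vectors are equal.*

*Proof.* Suppose that $u$ is infeasible, or that $\int_Iy^T(g(u)-r)\,dt<0$. Then there is a smooth $\psi$ such that $y+s\psi\ge0$ for small $s>0$ and
$$\int_I\psi^T(g(u)-r)\,dt>0 .$$
In the first case take a nonnegative bump function, and in the second take $\psi=-y$.

By Theorem 2(iv), the second variation $Q$ of $L^{\lambda,y}$ at $u$ is an equivalent inner product on $H_0^m(I)$. In this inner product, let $a_i$ be the gradient at $u$ of $J^i+\int_Iy^Tg\,dt$, and let $w$ be that of $\int_I\psi^Tg\,dt$. Then $\sum_i\lambda_ia_i=0$.

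Choose $\nu\in R^p$ so that $w+\sum_i\nu_ia_i$ is orthogonal to every $a_i$. Subtracting a multiple of $\lambda$, we may assume that $\sum_i\nu_i=0$. For small $s>0$, the multipliers $(\lambda+s\nu,y+s\psi)$ and their extremal $u_s$ are dual feasible. Differentiating the stationarity condition gives
$$\frac{du_s}{ds}\Big|_{s=0}=-\Big(w+\sum_i\nu_ia_i\Big).$$
So every dual objective has derivative $\int_I\psi^T(g(u)-r)\,dt>0$ at $s=0$. This contradicts efficiency.

Hence $u$ is feasible and $\int_Iy^T(g(u)-r)\,dt=0$. The objective vectors coincide, and (9) shows that $u$ is efficient. $\square$

Theorem 5 needs neither the closed range assumption nor hypothesis $(H_3)$ of [11].

**Example 1.** Let $m\ge1$ and $n=1$, and let $\Omega$ have finite length $T$. Take
$$f^i=\tfrac12(x^{(m)})^2+A\cos x+k_ix,\qquad g=x,\qquad k_i\ge k>A>0 .$$
Every extremal of every $L^{\lambda,y}$ satisfies $|u^{(2m)}|\ge k-A$. By van der Corput's lemma [19, Chapter VIII, Proposition 2], the integral of $e^{\sqrt{-1}\,u(t)}$ over any subinterval has modulus at most $c_m(k-A)^{-1/(2m)}$. An integration by parts therefore gives, for $\xi\in H_0^m(I)$,
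$$Q(\xi,\xi)=\int_I\big((\xi^{(m)})^2-A\xi^2\cos u\big)dt\ge\Big(1-\frac{2Ac_mT^{2m-1}}{(k-A)^{1/(2m)}}\Big)\int_I(\xi^{(m)})^2dt .$$
Thus (C) holds for large $k$, whatever the value of $A$, and Theorems 3–5 apply.

Now take zero boundary data, and let $A$ exceed the least eigenvalue of $(-1)^mD^{2m}$ on $H_0^m(I)$. The second variation at the arc $x=0$ is then indefinite, so no $J^i$ is convex. By Theorems 1 and 2, each $J^i$ is invex with a kernel of order $2m-1$, but is not even pseudoinvex with a kernel of lower order. The threshold is therefore sharp for every $m$.

## 5. Natural boundary values

When the right end is free, the natural boundary condition is $P(b)=0$. In this case the change of variable can be made causal.

**Theorem 6.** *Let $L$ be regular and let $[a-\delta,b]\subset\Omega$ with $\delta>0$. Suppose that every extremal with $P(b)=0$ minimizes $\int_{a-\delta}^bL\,dt$ among all arcs with the same data at $a-\delta$. Then, on the $H^m$ arcs with any prescribed $X(a)$,*
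$$J(x)=\min J+\|\Phi(x)\|_{L^2}^2 ,$$
*where $\Phi$ is a bi-Lipschitz map onto $L^2(I,R^n)$ and $\Phi(x)(t)$ depends only on $t$ and $j^mx(t)$. The Lipschitz constants depend only on $m,M,\delta$ and $b-a$.*

*Proof.* Along these extremals, $Q\ge0$ on all variations whose data vanish at $a-\delta$. Repeat the proof of Lemma 2 for Jacobi fields with $\Pi(b)=0$. The boundary term at $b$ in (5) again vanishes. Test functions need not vanish at $b$, so we may take $\sigma=\min(1,\delta)$ for all $t\in I$.

Hadamard's theorem, applied to $U(b)\mapsto U(t)$, gives a unique extremal through $(t,X)$ with $P(b)=0$. Its momentum is Lipschitz in $X$, uniformly for $t\in I$. Its action $S(t,X)$ satisfies $S_X=-P$ and $S(b,\cdot)=0$. The construction of $\Phi$ in Theorem 2 now applies with $c=b$ and without the second component. $\square$

## 6. Nonlinear programming

Theorems 1 and 2 have no counterpart for invex functions in nonlinear programming. For instance, $s^4/(1+s^2)$ has a bounded second derivative and a single stationary point, which is its minimum. It is therefore invex. But it is not convex, and it satisfies no Polyak–Łojasiewicz inequality.

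In the variational setting, Theorem 1 comes from the locality of the kernel. The quantitative part of Theorem 2 comes from the freedom to vary the boundary data and to prolong the interval. Two examples with $m=n=1$ show the limits of that part.

First, the margin $\delta>0$ cannot be dropped. Let
$$L=\tfrac12\dot x^2-\tfrac12x^2+W(x),\qquad W''=\frac{x^2}{1+x^2},\quad W(0)=W'(0)=0 .$$
On $[0,\pi]$ the functional is convex for all boundary data, by Wirtinger's inequality. For zero data its minimizer is $0$, yet $J(s\sin t)=O(s^4)$. So (iv) fails on that interval.

Second, for fixed $m,M,\delta$, the Lipschitz constant of $\Phi^{-1}$ given by our proof grows at most exponentially as $b-a\to\infty$, and exponential growth cannot be avoided. Take the convex integrand $L=\tfrac12(\dot x+x\tanh t)^2$ on $[-T,T]$ with zero data. The arc $x=\operatorname{sech}t-\operatorname{sech}T$ stays at a distance of order one from the minimizer $0$, while $J(x)\le T\operatorname{sech}^2T$.
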